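\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\Def}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\avg}{\frac1{|Q_r|}\int_{Q_r}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Convergence of densities in numerical methods for matching for teams and Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
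\maketitle

\begin{abstract}
The linear programming and entropic methods for matching for teams and Wasserstein barycenters converge weakly, but the computed densities can oscillate. We prove convergence in total variation for absolutely continuous populations, twisted nondegenerate $C^2$ costs and a cube of qualities. No regularity of the densities or of the equilibrium is assumed: the data only have to be resolved at the scale of the output. For linear programming, the result includes the mass that concentrates on the faces and corners of the cube. For the entropic method it holds in the interior. The resolution condition is sharp for quadratic barycenters and a class of similar markets. With $N$ samples per population, the linear programming density at scale $\delta\to0$ is consistent if and only if $N\delta^d\to\infty$. With grids of comparable mesh, vertex solutions fail to converge in total variation for all but countably many mesh ratios.
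\end{abstract}

\section{Introduction}

Many problems of equilibrium and of interpolation between probability measures are expressed through the optimal transport cost
\[
W_c(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma ,
\]
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$, see \cite{Vil}. In the matching for teams model of Carlier and Ekeland \cite{CE}, a good of quality $z\in Z$ is made by a team with one member from each of $I$ populations. Types in population $i$ have law $\mu_i$, and an agent of type $x$ bears the cost $c_i(x,z)$. The equilibrium distribution of qualities solves
\begin{equation}\label{P}
\inf_{\nu\in\PP(Z)}\ \sum_{i=1}^I W_{c_i}(\mu_i,\nu).
\end{equation}
When $c_i(x,z)=\lambda_i|x-z|^2$, the solution is the Wasserstein barycenter of Agueh and Carlier \cite{AC}.

Two numerical methods are standard. Carlier, Oberman and Oudet \cite{COO} replace the $\mu_i$ by discrete measures and $Z$ by a grid, and solve a linear program whose size is linear in $I$. Cuturi and Doucet \cite{CD} and Benamou et al.\ \cite{BCCNP} add a small entropic term to this program. In both cases the output is usually read as a density, for instance as an image. The convergence theorem of \cite{COO}, however, concerns the weak topology. The difference shows in the simulations of \cite[Section 3.2]{COO}: when the grids are refined, the shape of the support settles down and the density keeps oscillating. In the present article we determine a condition under which the computed weights themselves converge.

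Later work has mostly stayed with weak metrics. Consistency of barycenters is proved in \cite{LL}, H\"older stability in the Wasserstein distance in \cite{CDM}, and convergence of approximate equilibria for general costs in \cite{NX}. Absolute continuity and integrability of the exact solution are studied in \cite{AC,Pass,BP}. One can gain control of the density by penalizing it \cite{BCP,CEK,Chi,ZN}, but this changes the problem. The closest strong convergence result that we know is the theorem of De Philippis and Figalli \cite{DPF} on Sobolev stability of optimal maps between two measures. It relies on the regularity theory of the Monge--Amp\`ere equation, hence on convex domains and two-sided density bounds. Such hypotheses cannot be imposed on the unknown $\nu$, whose support may be nonconvex even for two measures with convex supports \cite{SW}.

We work with $Z=[0,1]^d$, absolutely continuous $\mu_i$, and twisted nondegenerate $C^2$ costs (assumptions (A1)--(A3) below). Our results, stated precisely in Section \ref{sec:results}, are the following.
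\begin{itemize}
\item The linear programming solutions converge in total variation whenever the data are resolved at the scale $h$ of the quality grid (Theorem \ref{thm:lp}). It is enough to discretize the types with any mesh $h'=o(h)$. If $h'=h$, it is enough to average the output over windows whose width $\delta\to0$ satisfies $\delta/h\to\infty$, however slowly. The theorem covers free-support solutions, and equilibria which charge the faces and corners of $Z$, as in the market computed in \cite[Section 3.3]{COO}.

\item The entropic solutions with parameter $\eps\ge h^2$, $\eps\to0$, converge in total variation in the interior of $Z$ whenever the data are resolved at the scale $\sqrt\eps$ (Theorem \ref{thm:ent}). On a common grid, this holds if $h^2/\eps\to0$.

\item For linear programming the condition is sharp, under a further assumption (A4) which holds for quadratic barycenters (Theorem \ref{thm:sharp}). With $N$ samples per population, the density at scale $\delta$ converges if and only if $N\delta^d\to\infty$. This is the condition found by Devroye \cite{Dev} for kernel estimation from a direct sample of $\nu$. With grids such that $h'/h\to\varrho>0$, vertex solutions do not converge in total variation, except possibly for countably many $\varrho$.
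\end{itemize}
The results are qualitative: we give no rate.

The proof rests on the fact that teams are self-financed. Move the quality made by a team one grid step forward and one step backward, and move the types of its members as the exact equilibrium prescribes. At the discrete prices, each member then has a nonnegative regret. In the total regret of the team the second differences of the prices cancel. What remains is linear in the agents' value functions, so it can be estimated by weak convergence, and the limiting bound is zero. The discrete matching therefore almost commutes with translations, which determines the mass of each grid point. This way of getting strong convergence from a linear quantity is in the spirit of compensated compactness \cite{Tar}.

\section{Matching for teams and approximation}

We first recall the equilibrium conditions. We then describe the discrete problems and state the results.

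\subsection{Equilibria}

Let $I\ge2$, $Z=[0,1]^d$, let $X_i\subset\R^{d_i}$ be compact, $\mu_i\in\PP(X_i)$ and $c_i\in C^2(\R^{d_i}\times\R^d)$. We use the following result of \cite{CE}, valid for continuous costs on any compact metric spaces. Problem \eqref{P} has solutions. A measure $\nu$ and plans $\gamma_i\in\Pi(\mu_i,\nu)$ are optimal if and only if there are continuous \emph{transfers} $\varphi_i$ such that
\begin{equation}\label{eq}
\sum_{i}\varphi_i=0,\qquad z\text{ minimizes }c_i(x,\cdot)-\varphi_i\ \text{ for all }(x,z)\in\spt\gamma_i .
\end{equation}
Transfers which work for one optimal family work for all of them. Given transfers, define the value functions and the regrets, for all $x\in\R^{d_i}$, by
\[
\psi_i(x):=\min_{z\in Z}\{c_i(x,z)-\varphi_i(z)\},\qquad R_i(x,z):=c_i(x,z)-\psi_i(x)-\varphi_i(z)\ge0 .
\]
The function $\psi_i$ is locally semiconcave. If $R_i(x,z)=0$, then $\nabla_xc_i(x,z)$ belongs to its superdifferential $\partial^+\psi_i(x)$. We assume, for every $i$:
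\begin{itemize}
\item[(A1)] $\mu_i$ has a density $f_i\in L^1(\R^{d_i})$;
\item[(A2)] (twist) $z\mapsto\nabla_xc_i(x,z)$ is injective on $Z$ for each $x\in X_i$.
\end{itemize}
At a point $x\in X_i$ where $\psi_i$ is differentiable, $R_i(x,\cdot)$ then has a single zero $T_i(x)$. Hence $\nu$ and $\gamma_i=(\mathrm{id},T_i)_\#\mu_i$ are unique. Our last standing assumption is
\begin{itemize}
\item[(A3)] (nondegeneracy) the $d_i\times d$ matrix $D^2_{xz}c_i$ has rank $d$ at $\gamma_i$-almost every point.
\end{itemize}
Conditions (A2) and (A3) hold for quadratic barycenters and for the costs of \cite[Section 3.3]{COO}. For $c_i=\lambda_i|x-z|^p$ with $p>2$, (A2) holds and (A3) means that $T_i(x)\ne x$ almost everywhere. For barycenters we scale the data so that the $X_i$ lie in the interior $Z^\circ$ of $Z$. The barycenter is supported in their convex hull \cite[Section 2.2]{COO}, so the restriction to $Z$ is harmless.

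A \emph{face} of $Z$ is a product of $d$ sets, each equal to $\{0\}$, $\{1\}$ or $(0,1)$. The faces partition $Z$, and $Z^\circ$ is one of them. The \emph{direction} of a face is the coordinate subspace parallel to it.

\subsection{Discretization}

If $1/h$ is a positive integer, let $Z_h:=Z\cap h\ZZ^d$, and let $[\sigma]_h$ be the image of a measure $\sigma$ under rounding to a nearest point of $Z_h$. We also allow $h=0$, with $Z_0:=Z$ and $[\sigma]_0:=\sigma$. Let $\mu_i^n\in\PP(X_i)$ be finitely supported. The linear program of \cite{COO} is
\begin{equation}\label{LP}
\min\Big\{\sum_i\int c_i\,d\gamma_i^n\ :\ \nu^n\in\PP(Z_{h_n}),\ \gamma_i^n\in\Pi(\mu_i^n,\nu^n)\Big\}.
\end{equation}
For $h_n=0$ this is the free-support problem. Fix weights $\lambda_i>0$ with sum $1$. For $h_n>0$, the entropic problem has the same constraints and the objective
\begin{equation}\label{ENT}
\sum_i\sum_{x,z}\gamma_i^n(x,z)\big(c_i(x,z)+\lambda_i\eps_n\log\gamma_i^n(x,z)\big).
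\end{equation}

We measure the resolution of the data at a scale $\delta>0$ by
\[
D_\delta(\mu,\mu'):=\inf_{\theta\in\Pi(\mu,\mu')}\int\min\Big(1,\frac{|x-x'|}{\delta}\Big)\,\theta(dx,dx').
\]
Thus $D_{\delta_n}(\mu_i^n,\mu_i)\to0$ means that, apart from a vanishing mass which may be placed anywhere, the data are moved by $o(\delta_n)$. There are two basic examples.

\emph{Grids.} Gather the mass of each cube of a grid of mesh $h'$ at one point of that cube lying in $X_i$. Then $D_\delta\le\sqrt{d_i}\,h'/\delta$.

\emph{Samples.} Take the empirical measure of $N$ independent points of law $\mu_i$. Couple as much mass as possible inside the cubes of a grid of mesh $\theta\delta\le1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{sample}
\EE D_\delta\le\sqrt{d_i}\,\theta+C\big(N(\theta\delta)^{d_i}\big)^{-1/2},
\end{equation}
so $D_\delta\to0$ in probability if $N\delta^{d_i}\to\infty$.

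Finally we define a moving average. Let $\delta\ge h$, $\delta>0$. If $z\in Z_h$ lies in the face $F$, let $K_\delta(z,\cdot)$ be the uniform probability on $\{z'\in Z_h\cap F:|z'-z|_\infty<\delta\}$, and put $K_\delta\sigma:=\int K_\delta(z,\cdot)\,\sigma(dz)$. For $\delta=h$ there is no averaging: $K_h\sigma=\sigma$.

\subsection{Convergence of densities}\label{sec:results}

We write $\|\cdot\|$ for the total variation norm. For $h>0$, $\|\sigma-[\nu]_h\|$ is the sum over all grid cells of the absolute error on the mass of the cell. If $\nu$ has a density and $h\to0$, this quantity tends to zero exactly when the histogram of $\sigma$ converges to that density in $L^1$.

\begin{thm}\label{thm:lp}
Assume {\rm(A1)--(A3)}. Let $0<\delta_n\to0$ and $0\le h_n\le\delta_n$, and suppose that
\begin{equation}\label{res}
D_{\delta_n}(\mu_i^n,\mu_i)\to0,\qquad i=1,\dots,I.
\end{equation}
Then any solutions $\nu^n$ of \eqref{LP} satisfy $\|K_{\delta_n}\nu^n-[\nu]_{h_n}\|\to0$. In particular, if \eqref{res} holds with $\delta_n=h_n$, then $\|\nu^n-[\nu]_{h_n}\|\to0$.
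\end{thm}

\begin{thm}\label{thm:ent}
Assume {\rm(A1)--(A3)}. Let $0<h_n^2\le\eps_n\to0$, and suppose that \eqref{res} holds with $\delta_n=\sqrt{\eps_n}$. Then the solutions $\nu^n$ of \eqref{ENT} satisfy $|\nu^n-[\nu]_{h_n}|(A)\to0$ for every compact $A\subset Z^\circ$. If $\nu(\partial Z)=0$, then $\|\nu^n-[\nu]_{h_n}\|\to0$.
\end{thm}

For the converse statements we add an assumption satisfied by quadratic barycenters:
\begin{itemize}
\item[(A4)] $\nu(Z^\circ)>0$, all $d_i$ equal $d$, and there is $\kappa>0$ such that $|\nabla_zc_i(x,z)-\nabla_zc_i(\tilde x,z)|\ge\kappa|x-\tilde x|$ for all $i$, all $x,\tilde x\in X_i$ and all $z\in Z$.
\end{itemize}

\begin{thm}\label{thm:sharp}
Assume {\rm(A1)--(A4)}.
\begin{itemize}
\item[\rm(a)] Let each $\mu_i^n$ be the empirical measure of $N_n\to\infty$ independent points of law $\mu_i$. Let $0<\delta_n\to0$ and $0\le h_n\le\delta_n$, and let $\nu^n$ be any measurable choice of solutions of \eqref{LP}. Then $\|K_{\delta_n}\nu^n-[\nu]_{h_n}\|\to0$ in probability if and only if $N_n\delta_n^d\to\infty$.
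\item[\rm(b)] For all $\varrho\in(0,\infty)$ outside a countable set depending on the $c_i$ and $\mu_i$, the following holds. Let $0<h_n\to0$, let the $\mu_i^n$ be grid approximations of mesh $h_n'$ with $h_n'/h_n\to\varrho$, and let $(\gamma_i^n)_i$ be an optimal vertex of the feasible polytope of \eqref{LP}. Then $\liminf_n\|\nu^n-[\nu]_{h_n}\|>0$.
\end{itemize}
\end{thm}

Part (b) applies to the output of the simplex method, and to that of any exact method when the discrete solution is unique. Theorem \ref{thm:lp} shows that these oscillations are confined to the scale of the grid.

\section{Dual formulation}\label{sec:dual}

We treat Theorems \ref{thm:lp} and \ref{thm:ent} together and call them the \emph{linear case} and the \emph{entropic case}. It suffices to prove each conclusion along a further subsequence of an arbitrary subsequence, so we extract subsequences freely. We drop the index $n$ from $h,\delta,\eps$, and the index $i$ when one population is considered. Constants $C$ do not depend on $n$.

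\subsection{Optimality conditions and weak convergence}

In the linear case, \eqref{eq} holds on $Z_h$ for some transfers $\varphi_i^n$. For $x\in\R^{d_i}$ put
\[
\psi_i^n(x):=\min_{z\in Z_h}\{c_i(x,z)-\varphi_i^n(z)\},\qquad R_i^n:=c_i-\psi_i^n-\varphi_i^n,
\]
and let $T_i^n(x)$ be a Borel selection of minimizers. The function $\tilde\varphi_i(z):=\min_{x\in\spt\mu_i^n}\{c_i(x,z)-\psi_i^n(x)\}$ is at least $\varphi_i^n$ on $Z_h$, with equality on $\spt\nu^n$. So $\sum_j\tilde\varphi_j$ is nonnegative on $Z_h$ and zero on $\spt\nu^n$. Therefore \eqref{eq} remains true if we replace the transfers by
\begin{equation}\label{lipphi}
\varphi_i^n=\tilde\varphi_i-\lambda_i\sum_j\tilde\varphi_j .
\end{equation}
We do so, and define $\psi_i^n,R_i^n,T_i^n$ from the new transfers.

In the entropic case, let $dz$ give mass $h^d$ to each point of $h\ZZ^d$. The optimal plans are positive on $\spt\mu_i^n\times Z_h$. Lagrange multipliers give $\varphi_i^n$ with zero sum such that $\gamma_i^n=\mu_i^n(dx)\,p_i^n(x,z)\,dz$, where
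\[
\psi_i^n(x):=-\lambda_i\eps\log\int_{Z_h}e^{(\varphi_i^n(z)-c_i(x,z))/\lambda_i\eps}\,dz,\qquad p_i^n:=e^{-R_i^n/\lambda_i\eps},
\]
and again $R_i^n:=c_i-\psi_i^n-\varphi_i^n$. We set $p_i^n(x,z)=0$ for $z\notin Z$. Put $\tilde\varphi_i:=-\lambda_i\eps\log\int e^{(\psi_i^n-c_i)/\lambda_i\eps}d\mu_i^n$. Equality of the second marginals says that $(\varphi_i^n-\tilde\varphi_i)/\lambda_i$ does not depend on $i$, so \eqref{lipphi} holds here too.

In both cases \eqref{lipphi} extends the transfers to uniformly Lipschitz functions on $Z$ with zero sum. The $\psi_i^n$ are uniformly semiconcave on bounded sets. Normalize $\varphi_i^n(0)=0$ and extract uniform limits $\varphi_i$. Then $\psi_i^n\to\psi_i$ and $R_i^n\to R_i$ locally uniformly, by Laplace's principle in the entropic case. Consequently:
\begin{equation}\label{conc}
\parbox{0.86\textwidth}{for each $\tau>0$, uniformly for bounded $x$, the set $\{z:R_i(x,z)<\tau\}$ eventually contains all zeros of $R_i^n(x,\cdot)$ in $Z_h$ (linear case), or has $p_i^n(x,\cdot)$-probability tending to $1$ (entropic case).}
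\end{equation}
Limits of the plans thus satisfy \eqref{eq}, so $\gamma_i^n\rightharpoonup\gamma_i$ and the $\varphi_i$ are equilibrium transfers. Up to here we have only used $\mu_i^n\rightharpoonup\mu_i$.

By \eqref{res}, for each population there are random variables $\bx$ of law $\mu_i$ and $(\bx_n,\bz_n)$ of law $\gamma_i^n$, with $\bz_n$ independent of $\bx$ given $\bx_n$, such that
\begin{equation}\label{couple}
|\bx_n-\bx|=o_P(\delta),\qquad |\bz_n-T_i(\bx)|=o_P(1).
\end{equation}
The second relation follows from \eqref{conc}. Here $o_P$ and $O_P$ denote convergence to zero and boundedness in probability.

We need an integrated form of Alexandrov's theorem, similar to the one used in \cite{CPT}. Let $\omega^n_s(x):=\diam\bigcup_{|y-x|\le s}\partial^+\psi^n(y)$.

\begin{lem}\label{lem:osc}
If $0<s_n\to0$ and $B$ is a ball of radius $r$ in a fixed bounded set, then
\[
\limsup_n\frac1{s_n|B|}\int_B\omega^n_{s_n}\le C\Big(1+r^{-2}\inf_{\ell\ \rm affine}\|\psi-\ell\|_{L^\infty(2B)}\Big).
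\]
In particular $\omega^n_{s_n}(\bx+y_n)=O_P(s_n)$ for any deterministic $y_n\to0$.
\end{lem}

\begin{proof}
Choose $C$ so that $u=C|\cdot|^2-\psi^n$ is convex on the region concerned. Put $s=s_n$, $s'=2s\sqrt{d_i}$, and $L(x):=\sum_j[u(x+s'e_j)+u(x-s'e_j)-2u(x)]$. For almost every $x$, the function $y\mapsto u(x+y)-u(x)-\nabla u(x)\cdot y$ is convex and nonnegative. It is at most $L(x)$ at the points $\pm s'e_j$, hence on $\{|y|\le2s\}$. Its subgradients on $\{|y|\le s\}$ are therefore bounded by $L(x)/s$, and $\omega_s^n\le Cs+2L/s$.

Integrate against a smooth cutoff $0\le\chi\le1$, equal to $1$ on $B$, supported in $2B$, with $|D^2\chi|\le Cr^{-2}$. Moving the differences onto $\chi$ shows that $(s')^{-2}\int\chi L$ tends to $\int(C|x|^2-\psi+\ell)\operatorname{tr}D^2\chi$ for any affine $\ell$. This gives the estimate. The last assertion follows from Markov's inequality and (A1).
\end{proof}

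\subsection{Second-order structure of the equilibrium}

Let $F$ be a face, $E$ its direction, $m=\dim E$, and $P$ the orthogonal projection onto $E$.

\begin{lem}\label{lem:lip}
Let $h\ge0$, and let $\gamma_i'\in\PP(X_i\times Z_h)$ have a common second marginal and satisfy \eqref{eq} on $Z_h$. If $(x_i,z)$ and $(\tilde x_i,\tilde z)$ belong to $\spt\gamma_i'$ for each $i$, with $z,\tilde z\in F$, then
\[
\Big|\sum_iP\nabla_zc_i(x_i,z)\Big|\le Ch,\qquad
|P\nabla_zc_i(x_i,z)-P\nabla_zc_i(\tilde x_i,\tilde z)|\le C(|z-\tilde z|+h),
\]
where $C$ depends only on the costs and the sets $X_i$.
\end{lem}

\begin{proof}
Put $g_i=P\nabla_zc_i(x_i,z)$. For $w\in\overline F\cap Z_h$, \eqref{eq} gives
\[
\varphi_i(w)-\varphi_i(z)\le g_i\cdot(w-z)+C|w-z|^2 .
\]
Sum over $i$, and take $w=z\pm he_j$ with $e_j\in E$ (or $w\to z$ if $h=0$). This proves the first estimate. Since $\varphi_i=-\sum_{j\ne i}\varphi_j$, and $|w-z|\ge h$ unless $w=z$, we deduce
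\[
|\varphi_i(w)-\varphi_i(z)-g_i\cdot(w-z)|\le C|w-z|^2 .
\]
The same holds at $\tilde z$ with the corresponding vector $\tilde g_i$.

The second estimate is trivial unless $|z-\tilde z|_\infty+h<1/2$. In that case take $l\in(0,1/2]$ with $l\ge|z-\tilde z|_\infty$, a multiple of $h$ if $h>0$. For each $e_j\in E$, one of the points $w=z\pm le_j$ lies in $\overline F\cap Z_h$. Computing $\varphi_i(w)-\varphi_i(z)$ with both expansions gives $|(g_i-\tilde g_i)\cdot e_j|\le Cl$. Now take the infimum over $l$.
\end{proof}

By compactness, a quality in the support of the common marginal has a partner in every population. So the second estimate applies to any two points of one plan with qualities in $F$.

We now differentiate $T=T_i$. By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, for almost every $x$ all elements of $\partial^+\psi(x+y)$ equal $\nabla\psi(x)+D^2\psi(x)y+o(|y|)$. Here $D^2\psi$ is the density of the absolutely continuous part of the distributional Hessian \cite[Section 6.4]{EG}. Take such an $x\in X_i$ for which the rank condition holds at $(x,T(x))$. Write $c_{xx},c_{xz},c_{zx},c_{zz}$ for the second derivatives of $c$ at that point. Any zero $z_y$ of $R(x+y,\cdot)$ tends to $T(x)$ as $y\to0$, and $\nabla_xc(x+y,z_y)\in\partial^+\psi(x+y)$. Since $c_{xz}$ is injective, Taylor's formula gives a linear map $DT(x)$ such that
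\begin{equation}\label{DT}
z_y=T(x)+DT(x)y+o(|y|),\qquad M(x):=c_{xx}-D^2\psi(x)=-c_{xz}DT(x).
\end{equation}
The matrix $M(x)$ is symmetric and nonnegative, because $R(\cdot,T(x))$ is minimal at $x$.

\begin{lem}\label{lem:rank}
Let $Y$ be a Borel set on which $T(x)\in\overline F$ and $P\nabla_zc(x,T(x))=G(T(x))$ for a Lipschitz map $G$. Then, $\mu$-almost everywhere on $Y$, the range of $DT$ is $E$ and $\ker DT=\ker Pc_{zx}$. Moreover $T_\#(\mu|_Y)\ll\mathcal H^m$.
\end{lem}

\begin{proof}
At a density point of $Y$ where \eqref{DT} holds, $DT$ takes values in $E$, and $|P(c_{zx}y+c_{zz}DTy)|\le C|DTy|$ for all $y$. Hence $\ker DT\subset\ker Pc_{zx}$. The latter space has codimension $m$ by (A3), which proves the first two claims. Up to a $\mu$-null set, $Y$ is a countable union of sets on which $T$ is Lipschitz. The coarea formula gives the last claim.
\end{proof}

Let $\Xi_i(x)$ be the pseudo-inverse of $DT_i(x)$. For $F=Z^\circ$, absolute continuity results like the one in the next statement go back to \cite{AC,Pass}.

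\begin{prop}\label{prop:struct}
On each face $F$ we have $\nu|_F\ll\mathcal H^m$. There are bounded fields $H_i(z)$ of linear maps of $E$, with $\sum_iH_i=0$ $\nu$-almost everywhere on $F$, such that
\begin{equation}\label{square}
(\xi,e)\cdot D^2c_i\,(\xi,e)-\xi\cdot D^2\psi_i\,\xi=e\cdot H_i(T_i(x))e+(\xi-\Xi_ie)\cdot M_i(\xi-\Xi_ie)
\end{equation}
for $\mu_i$-almost every $x\in T_i^{-1}(F)$, all $e\in E$ and all $\xi\in\R^{d_i}$. In the linear case, moreover,
\begin{equation}\label{layer}
\Prob\big(T_i(\bx)\in F,\ \bz_n\notin F\big)\to0 .
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{lem:lip} with $h=0$, there are Lipschitz maps $G_i:\overline F\to E$ with $P\nabla_zc_i(x,z)=G_i(z)$ on $\spt\gamma_i\cap(X_i\times F)$, and $\sum_iG_i=0$ on $\spt\nu\cap F$. Lemma \ref{lem:rank} gives $\nu|_F\ll\mathcal H^m$. Thus the derivatives $H_i:=DG_i$ exist and sum to zero $\nu$-almost everywhere on $F$.

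At density points the chain rule gives $H\,DT=P(c_{zx}+c_{zz}DT)$. Since $DT\,\Xi e=e$, we get
\[
e\cdot He=\Xi e\cdot c_{xz}e+e\cdot c_{zz}e,\qquad M\Xi e=-c_{xz}e .
\]
The left side of \eqref{square} is $\xi\cdot M\xi+2\xi\cdot c_{xz}e+e\cdot c_{zz}e$. Completing the square proves \eqref{square}.

In the linear case, let $\gamma_F$ be a weak limit of $\gamma_i^n|_{X_i\times F}$. Then $\gamma_F\le\gamma_i$, and by Lemma \ref{lem:lip}, $P\nabla_zc_i$ is a Lipschitz function of $z$ on $\spt\gamma_F$. By Lemma \ref{lem:rank}, $\gamma_F$ does not charge $X_i\times(\overline F\setminus F)$. Hence $\gamma_F\le\gamma_i|_{X_i\times F}$, and summing over the faces shows that equality holds. So the functions $x\mapsto\Prob(\bz_n\in F\mid\bx=x)$ converge weakly $*$ in $L^\infty(\mu_i)$ to the indicator of $T_i^{-1}(F)$. Testing against this indicator gives \eqref{layer}.
\end{proof}

\subsection{Translating the teams}

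Fix a coordinate subspace $E$, with $E=\R^d$ in the entropic case. Let $U$ be the union of the faces whose direction contains $E$; it is open in $Z$. Let $\eta\in C(Z,[0,1])$ have compact support in $U$. Put $\Lambda:=E\cap h\ZZ^d$ if $h>0$, and $\Lambda:=E$ if $h=0$. Consider shifts of quality and of type
\[
k=k_n\in\Lambda,\quad k/\delta\to e,\qquad y=y_n\in\R^{d_i},\quad y/\delta\to\xi .
\]
For large $n$, $z\pm k\in Z_h$ whenever $z\in Z_h\cap\spt\eta$. The failure of the discrete matching to commute with these shifts is measured by the nonnegative random variable
\[
\Def^n:=\begin{cases}
\delta^{-2}\,\eta(\bz_n)\,R_i^n(\bx_n+y,\bz_n+k)&\text{(linear case)},\\[4pt]
\lambda_i\displaystyle\int\eta(z)\Big(\sqrt{p_i^n(\bx_n,z)}-\sqrt{p_i^n(\bx_n+y,z+k)}\Big)^2dz&\text{(entropic case)}.
\end{cases}
\]
The following estimate is the main step.

\begin{prop}\label{prop:key}
For every $i$ and every Borel set $Y\subset T_i^{-1}(U)$,
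\[
\limsup_n\EE\big[\one_Y(\bx)\min(\Def^n,1)\big]\le\int_Y(\xi-\Xi_ie)\cdot M_i(\xi-\Xi_ie)\,d\mu_i .
\]
\end{prop}

\begin{proof}
Write $\Delta_vu:=\delta^{-2}[u(\cdot+v)+u(\cdot-v)-2u]$. For a function $u$ of $z$, let $\langle u\rangle$ denote $\eta(\bz_n)u(\bz_n)$ in the linear case, and $\int\eta\,u\,p_i^n(\bx_n,\cdot)\,dz$ in the entropic case. Put $a_i^n:=\langle\Delta_k\varphi_i^n\rangle$. The plans have the same second marginal and the transfers sum to zero, so
\begin{equation}\label{cancel}
\sum_i\EE a_i^n=\int\eta\sum_i\Delta_k\varphi_i^n\,d\nu^n=0 .
\end{equation}

\emph{Step 1: an upper bound for one population.} By the definition of $R^n$,
\begin{equation}\label{ident}
a^n+\langle\Delta_{(y,k)}R^n(\bx_n,\cdot)\rangle=\langle\Delta_{(y,k)}c(\bx_n,\cdot)\rangle-\langle1\rangle\,\Delta_y\psi^n(\bx_n).
\end{equation}
The second term on the left is at least $-2$, and at least $\Def^n-o_P(1)$. In the linear case this holds because $R^n\ge0$ on $\R^{d_i}\times Z_h$ and $R^n(\bx_n,\bz_n)=0$. In the entropic case, put $p=p^n(\bx_n,\cdot)$ and $p^\pm=p^n(\bx_n\pm y,\cdot\pm k)$. Since $\delta^2=\eps$, the term equals
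\[
\lambda_i\sum_\pm\int\eta\,p\log\frac p{p^\pm}\,dz\ \ge\ \lambda_i\sum_\pm\int\eta\Big[\big(\sqrt p-\sqrt{p^\pm}\big)^2+p-p^\pm\Big]dz .
\]
The integrals $\int\eta p$ and $\int\eta p^\pm$ lie in $[0,1]$, and they all equal $\eta(T(\bx))+o_P(1)$ by \eqref{conc}. This proves the claim. Taking $y=0$ in \eqref{ident}, we obtain in particular the deterministic bound $a^n\le C$.

For general $y$ we have $|\Delta_y\psi^n(\bx)|\le C\delta^{-1}\omega^n_{C\delta}(\bx)=O_P(1)$ by Lemma \ref{lem:osc}. When $|\bx_n-\bx|\le\delta$, we also have
\[
|\Delta_y\psi^n(\bx_n)-\Delta_y\psi^n(\bx)|\le2\delta^{-2}\omega^n_{C\delta}(\bx)\,|\bx_n-\bx|=o_P(1).
\]
By semiconcavity there is a constant $C_\xi$ such that $w_n:=C_\xi-\Delta_y\psi^n\ge0$ near $X_i$. Put $\theta:=\eta\circ T$, and define the bounded function $\beta(x):=(\xi,e)\cdot D^2c(x,T(x))(\xi,e)-C_\xi$. Then \eqref{ident} and \eqref{couple} give
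\[
a^n+\min(\Def^n,1)\le(\theta\beta+\theta w_n)(\bx)+o_P(1).
\]
The left side is bounded above by a constant. So we may replace $\theta w_n$ by $v_n:=\min(\theta w_n,C')$ for a large constant $C'$, and we may take the $o_P(1)$ term to be bounded.

\emph{Step 2: passage to the limit.} The nonnegative functions $w_n$ converge in the sense of distributions to the measure $C_\xi-\partial_{\xi\xi}\psi$. Its absolutely continuous part has density $w:=C_\xi-\xi\cdot D^2\psi\,\xi$. For $\tau>0$, the functions $\one_{\{\theta\ge\tau\}}v_n/\theta$ are uniformly bounded and lie below $w_n$. Any weak $*$ limit of them is a function dominated by the limit measure, hence by $w$. So every weak $*$ limit of $v_n$ is at most $\theta w$ almost everywhere on $X_i$. (The truncation has removed the singular part of the Hessian.)

Put $b_i(x):=\theta(x)\,e\cdot H_i(T_i(x))e$, which we read as $0$ where $\theta=0$. Testing against $f_i\one_Y\in L^1$ and using \eqref{square}, we get, for every Borel $Y\subset X_i$,
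\begin{equation}\label{upper}
\limsup_n\EE\big[\one_Y(\bx)\big(a_i^n+\min(\Def^n,1)\big)\big]\le\int_Y\big[b_i+\theta\,(\xi-\Xi_ie)\cdot M_i(\xi-\Xi_ie)\big]d\mu_i .
\end{equation}

\emph{Step 3: summing over the team.} The variable $a_i^n$ does not depend on $\xi$. Take a dense sequence $\xi_1=0,\xi_2,\dots$ in $\R^{d_i}$. Split $Y$ according to which of $\xi_1,\dots,\xi_l$ minimizes the integrand in \eqref{upper}, and apply \eqref{upper} on each part. The integrand for $\xi_1=0$ is bounded, by \eqref{square}. Letting $l\to\infty$, dominated convergence gives
\[
\limsup_n\EE[\one_Y(\bx)a_i^n]\le\int_Yb_i\,d\mu_i\qquad\text{for all $i$ and $Y$}.
\]
On the other hand $\sum_i\int b_i\,d\mu_i=\int\eta\sum_ie\cdot H_ie\,d\nu=0$. Apply the last inequality to $X_i\setminus Y$ and to all the other populations. In view of \eqref{cancel}, we obtain $\liminf_n\EE[\one_Y(\bx)a_i^n]\ge\int_Yb_i\,d\mu_i$. Subtracting this from \eqref{upper} ends the proof.
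\end{proof}

\section{Localization and convergence}\label{sec:loc}

From now on one population suffices, and we drop its index. For a Borel set $Q$ of types, put $\nu_Q^n:=\Prob(\bx\in Q,\ \bz_n\in\cdot\,)$. The part of the output due to these types is $\hat\nu_Q^n:=K_\delta\nu_Q^n$ in the linear case and $\hat\nu_Q^n:=\nu_Q^n$ in the entropic case. It has mass $\mu(Q)$. We show that it is almost uniform when $Q$ is small and suitably shaped.

\subsection{Localization around a type}

For $\mu$-almost every $x_0$ the following properties hold, where $F$ is the face containing $z_0:=T(x_0)$:
\begin{itemize}
\item $x_0$ is a Lebesgue point of $f$ with $f(x_0)>0$, and a density point of $T^{-1}(F)$;
\item \eqref{DT} holds at $x_0$, the range of $DT(x_0)$ is $E$, and $\ker DT(x_0)=\ker Pc_{zx}$;
\item $M$ and $\Xi$ are approximately continuous at $x_0$.
\end{itemize}
Fix such a point, with $F=Z^\circ$ in the entropic case. Constants may now depend on $x_0$, but not on the radius $r$ below. Put $\Xi_0:=\Xi(x_0)$ and
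\[
Q_r:=\{x_0+\Xi_0t+w:\ t\in E,\ |t|_\infty\le r,\ w\in\ker DT(x_0),\ |w|\le r\}.
\]
These are homothetic compact neighborhoods of $x_0$. Let $\upsilon_r$ be the uniform probability on the cube $\{z_0+t:t\in E,\ |t|_\infty\le r\}$, which lies in $F$ for small $r$. A nonnegative quantity is called \emph{negligible} if its upper limit as $n\to\infty$ tends to zero as $r\to0$.

\begin{prop}\label{prop:loc}
The quantity $\big\|\hat\nu^n_{Q_r}/\mu(Q_r)-[\upsilon_r]_h\big\|$ is negligible.
\end{prop}

For $m=0$ this follows from \eqref{layer}, so assume $m\ge1$. Give $\Lambda$ the translation invariant measure of density one: mass $h^m$ at each point if $h>0$, Lebesgue measure if $h=0$. Give the same measure, written $dz$, to the translate of $\Lambda$ which contains $F\cap Z_h$.

For $x$ near $x_0$ we define a probability density $p(x,\cdot)$ with respect to $dz$. In the entropic case $p=p^n$. In the linear case $p(x,\cdot)$ is the density of $K_\delta(\pi T^n(x),\cdot)$, where $\pi$ is the orthogonal projection onto the affine hull of $F$. By \eqref{conc} and \eqref{DT}, as $n\to\infty$ these laws concentrate on
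\begin{equation}\label{cube}
\{z:\ |z-z_0|_\infty\le r+o(r)\},
\end{equation}
uniformly for $x$ at distance $O(\delta)$ from $Q_r$. For $k\in\Lambda$ put
\[
S(x,k):=\int|p(x+\Xi_0k,z+k)-p(x,z)|\,dz .
\]
At $(x_0,z_0)$, the matrix $c_{xz}$ is injective and $Pc_{zx}\Xi_0$ is invertible on $E$. So there is a convex neighborhood $V$ of $(x_0,z_0)$ on which the maps
\begin{equation}\label{bilip}
z\mapsto\nabla_xc(x,z)\qquad\text{and}\qquad E\ni t\mapsto P\nabla_zc(x+\Xi_0t,z)
\end{equation}
are uniformly bi-Lipschitz.

\begin{lem}\label{lem:three}
\begin{itemize}
\item[\rm(a)] The total variation distance between $\hat\nu^n_{Q_r}/\mu(Q_r)$ and the law with density $\avg p(x,\cdot)\,dx$ is negligible.
\item[\rm(b)] For each $L$, the supremum of $\avg S(x,k)\,dx$ over $k\in\Lambda$, $|k|_\infty\le L\delta$, is negligible.
\item[\rm(c)] For each $\tau\in(0,1)$ there are a constant $C_\tau$ and Borel sets $\TT=\TT_{n,r}$ of pairs $(x,z)\in V$, with $x\in Q_r$, having two properties. First, $\avg\int p\,\one_{\TT^c}\,dz\,dx$ is at most $2d\tau$ plus a negligible quantity. Second,
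\[
|P\nabla_zc(x,z)-P\nabla_zc(\tilde x,z)|\le C_\tau\delta\qquad\text{whenever }(x,z),(\tilde x,z)\in\TT .
\]
\end{itemize}
\end{lem}

\begin{proof}
Choose $Y_r\subset Q_r\cap T^{-1}(F)$ such that, as $r\to0$, $|Y_r|/|Q_r|\to1$ and $f,M,\Xi$ tend uniformly on $Y_r$ to their values at $x_0$. We condition on $\bx\in Y_r$ throughout. The law of $\bx$ is then at negligible distance from the uniform law on $Q_r$, and is at most twice that law.

Take $\eta=1$ near $z_0$. Take any $k=k_n\in\Lambda$ with $|k|_\infty\le L\delta$, and put $y=\Xi_0k$. Applying Proposition \ref{prop:key} along subsequences on which $k/\delta$ converges, we get
\begin{equation}\label{small}
\limsup_n\EE[\min(\Def^n,1)\mid\bx\in Y_r]\le dL^2\sup_{Y_r}|M|\,|\Xi-\Xi_0|^2 .
\end{equation}
The right side tends to zero with $r$ and does not depend on the choice of $k_n$.

\emph{Linear case.} Suppose that $|x_1-x_2|\le s$, $z\in Z_h$ and $R^n(x_1,z)\le s^2$. On the ball of center $x_2$ and radius $2s$, the gradient of $R^n(\cdot,z)$ differs from
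\[
v:=\nabla_xc(x_2,z)-\nabla_xc(x_2,T^n(x_2))
\]
by at most $Cs+\omega^n_{2s}(x_2)$. Move from $x_1$ a distance $s$ in the direction $-v$. Since $R^n\ge0$, we find $|v|\le Cs+\omega^n_{2s}(x_2)$. If the points concerned lie in $V$, then \eqref{bilip} gives $|z-T^n(x_2)|\le C(s+\omega^n_{2s}(x_2))$.

Fix $\sigma\in(0,1)$ and let $s=\sigma\delta$. By \eqref{conc}, \eqref{couple}, \eqref{layer} and \eqref{small}, outside an event of negligible probability we have
\[
|\bx_n-\bx|\le s,\qquad\bz_n\in F,\qquad R^n(\bx_n+y,\bz_n+k)\le s^2,
\]
and all the points concerned lie in $V$. Also $R^n(\bx_n,\bz_n)=0$. Applying the previous estimate twice,
\[
W:=|\bz_n-T^n(\bx)|+|\bz_n+k-T^n(\bx+y)|\le C\big(s+\omega^n_{2s}(\bx)+\omega^n_{2s}(\bx+y)\big).
\]
Since $\psi$ is twice differentiable at $x_0$, Lemma \ref{lem:osc} bounds the expectation of the right side by $C\sigma\delta$ for large $n$, with $C$ independent of $r$ and $\sigma$. As $\sigma$ is arbitrary, $\min(1,W/\delta)$ has negligible expectation.

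On $F\cap Z_h$ near $z_0$, the kernel $K_\delta$ commutes with translations, and
\[
\|K_\delta(z,\cdot)-K_\delta(\tilde z,\cdot)\|\le C|z-\tilde z|/\delta .
\]
This is true for $\delta=h$ too, since distinct grid points are at distance at least $h$. Statements (a) and (b) follow. For (c), let $\TT$ consist of the pairs in $V$, with $x\in Q_r$, at distance at most $(2+\sqrt d)\delta$ from $\spt\gamma^n\cap(X\times F)$. If $|\bx_n-\bx|\le\delta$, $\bz_n\in F$ and $W\le\delta$, then $(\bx,z)\in\TT$ whenever $p(\bx,z)>0$. So $\TT^c$ has negligible mass. The second property follows from Lemma \ref{lem:lip}.

\emph{Entropic case.} We have $\nabla\psi^n(x)=\int\nabla_xc(x,z)\,p(x,z)\,dz$. Hence, if $|x_1-x_2|\le s$,
\[
\lambda\eps\int p(x_1,z)\log\frac{p(x_1,z)}{p(x_2,z)}\,dz=\int p(x_1,z)\big[R^n(x_2,z)-R^n(x_1,z)\big]dz\le s\big(Cs+\omega_s^n(x_2)\big).
\]
Choose $s=o(\delta)$ with $\Prob(|\bx_n-\bx|>s)\to0$. By Lemma \ref{lem:osc} and Pinsker's inequality, the $L^1$ distance from $p(\bx_n,\cdot)$ to $p(\bx,\cdot)$ is $o_P(1)$. So is the distance from $p(\bx_n+y,\cdot)$ to $p(\bx+y,\cdot)$. This proves (a). Statement (b) follows from these two facts, from \eqref{small}, and from the inequality $\|p-p'\|_{L^1}\le2\|\sqrt p-\sqrt{p'}\|_{L^2}$, since the laws concerned concentrate where $\eta=1$.

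For (c), put $k_j:=h\lceil\delta/h\rceil e_j$, so that $\delta\le|k_j|\le2\delta$. Let $\TT$ consist of the pairs in $V$, with $x\in Q_r$ and $|z-z_0|_\infty\le2r$, such that for every $j$ and both signs
\[
p(x\pm\Xi_0k_j,z\pm k_j)\ge\tfrac12p(x,z),\qquad\tau\,p(x,z\pm k_j)\le p(x,z).
\]
For a given $x$, these conditions fail with probabilities at most $2S(x,\pm k_j)$ and $\tau$ respectively. With (b), this gives the first property. The first condition implies $\Delta_{(\Xi_0k_j,k_j)}R^n(x,z)\le C$. By semiconcavity of $\psi^n$, it follows that $\Delta_{k_j}\varphi^n(z)\ge-C$. The second condition implies
\[
\pm k_j\cdot\nabla_zc(x,z)\ge\varphi^n(z\pm k_j)-\varphi^n(z)-C_\tau\delta^2 .
\]
Add this inequality for $x$ with one sign and for $\tilde x$ with the other. We get $|k_j\cdot(\nabla_zc(x,z)-\nabla_zc(\tilde x,z))|\le C_\tau\delta^2$, which is the second property.
\end{proof}

\subsection{From translations to densities}

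A set which is disjoint from all its nonzero lattice translates has at most the volume of a lattice cell. This is Blichfeldt's principle, and the next argument is an averaged form of it.

\begin{proof}[Proof of Proposition \ref{prop:loc}]
Fix $\tau$ and put $\hat p:=p\one_\TT$. For fixed $w\in\ker DT(x_0)$, write $t\in E$ for the point $x_0+\Xi_0t+w$. By Lemma \ref{lem:three}(c) and \eqref{bilip}, there is $L\ge1$, depending only on $x_0$ and $\tau$, such that each set $\{t:(t,z)\in\TT\}$ has diameter at most $(L-1)\delta$. Define
\[
\Sigma(t,z):=\int_\Lambda\hat p(t+k,z)\,dk,\qquad
\Theta(t,z):=\int_{\Lambda\cap\{|k|_\infty\le L\delta\}}|p(t+k,z)-p(t,z-k)|\,dk .
\]
The function $\Sigma(\cdot,z)$ is $\Lambda$-periodic, and its mean is $\int_E\hat p(t,z)\,dt$.

Suppose that $\Sigma(t,z)>0$, and pick $t_0\in t+\Lambda$ with $(t_0,z)\in\TT$. For every $t'\in t+\Lambda$ with $|t'-t_0|_\infty\le\delta$,
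\[
\Sigma(t,z)\le\int_{\Lambda\cap\{|k|_\infty\le L\delta\}}p(t'+k,z)\,dk\le1+\Theta(t',z),
\]
because $\int_\Lambda p(t',z-k)\,dk=1$. If $\delta\le r$, those $t'$ which also satisfy $|t'|_\infty\le r$ have measure at least $\delta^m$ in $t+\Lambda$. Averaging over them gives
\[
\Sigma(t,z)\le1+\delta^{-m}\int_\Lambda\one_{\{|t+k|_\infty\le r\}}\Theta(t+k,z)\,dk,
\]
and this is also true when $\Sigma(t,z)=0$. Taking the mean in $t$, we obtain
\[
\int_E\hat p(t,z)\,dt\le1+\delta^{-m}\int_{\{|t'|_\infty\le r\}}\Theta(t',z)\,dt' .
\]
Divide by $(2r)^m$, average over $|w|\le r$, and integrate in $z$. Since $\Lambda\cap\{|k|_\infty\le L\delta\}$ has measure at most $(3L\delta)^m$,
\[
\int\Big(\avg\hat p(x,z)\,dx-(2r)^{-m}\Big)_+dz\le(3L)^m\sup_{k\in\Lambda,\ |k|_\infty\le L\delta}\ \avg S(x,k)\,dx .
\]
The right side is negligible by Lemma \ref{lem:three}(b).

As $\tau$ is arbitrary, the probability density $\avg p(x,\cdot)\,dx$ exceeds $(2r)^{-m}$ only by a negligible mass. It concentrates on the set \eqref{cube}, whose measure tends to $(2r+o(r))^m$. It is therefore at negligible distance from $[\upsilon_r]_h$. We conclude by Lemma \ref{lem:three}(a).
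\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lp} and \ref{thm:ent}]
Let $Y=X$ in the linear case and $Y=T^{-1}(Z^\circ)$ in the entropic case. By \eqref{couple}, $\hat\nu_Y^n\rightharpoonup\nu_Y:=T_\#(\mu|_Y)$. Fix $\tau>0$. By Proposition \ref{prop:loc} and Vitali's covering theorem, there are finitely many disjoint sets $Q^l$ of the form $Q_r$, with associated measures $\upsilon^l$, such that
\[
\mu\Big(Y\mathbin{\triangle}\bigcup_lQ^l\Big)\le\tau,\qquad
\limsup_n\big\|\hat\nu^n_{Q^l}-\mu(Q^l)[\upsilon^l]_h\big\|\le\tau\mu(Q^l).
\]
The measure $\bar\nu:=\sum_l\mu(Q^l)\upsilon^l$ does not depend on $n$, and $\limsup_n\|\hat\nu_Y^n-[\bar\nu]_h\|\le2\tau$. Weak lower semicontinuity of the norm gives $\|\nu_Y-\bar\nu\|\le2\tau$. Rounding does not increase the norm, so $\limsup_n\|\hat\nu_Y^n-[\nu_Y]_h\|\le4\tau$. As $\tau$ is arbitrary, $\|\hat\nu_Y^n-[\nu_Y]_h\|\to0$.

In the linear case this is Theorem \ref{thm:lp}. In the entropic case $\nu_Y=\nu|_{Z^\circ}$, and the remaining part $\nu^n-\nu_Y^n\ge0$ converges weakly to $\nu|_{\partial Z}$. Theorem \ref{thm:ent} follows.
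\end{proof}

\section{Oscillations}

We now prove Theorem \ref{thm:sharp}. Let $g$ be the density of $\nu|_{Z^\circ}$, which exists by Proposition \ref{prop:struct}. By (A4) and Lemma \ref{lem:lip}, any solution of \eqref{LP} satisfies
\begin{equation}\label{inv}
|x-\tilde x|\le C(|z-\tilde z|+h)\qquad\text{for }(x,z),(\tilde x,\tilde z)\in\spt\gamma_i^n\cap(X_i\times Z^\circ).
\end{equation}
Likewise $\spt\gamma_i\cap(X_i\times Z^\circ)$ lies in the graph $x=\Phi_i(z)$ of a Lipschitz map.

\subsection{Sampled measures}

The idea is that gaps in a sample force gaps in the set of goods produced.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
If $N\delta^d\to\infty$, use \eqref{sample} and apply Theorem \ref{thm:lp} along almost surely convergent subsequences.

Conversely, suppose that the error tends to zero in probability, and that $N\delta^d\to\theta<\infty$ along a subsequence. Choose one partner in the first population for each $z\in\spt\nu^n\cap Z^\circ$. By \eqref{inv}, this choice extends to a $C_0$-Lipschitz map $\Phi^n:Z\to\R^d$, with $C_0$ deterministic. Put $L=2\sqrt d\,C_0$ and
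\[
G_n:=\{x:\dist(x,\spt\mu_1^n)>L\delta\}.
\]
At Lebesgue points of $f_1$, $\Prob(x\in G_n)$ tends to $\chi(x):=\exp(-\theta|B_L|f_1(x))>0$, where $B_L$ is a ball of radius $L$. If $|x-\tilde x|>2L\delta$, the events $\{x\in G_n\}$ and $\{\tilde x\in G_n\}$ have nonpositive covariance, because $(1-a-b)^N\le(1-a)^N(1-b)^N$. So $|G_n\cap Q|\to\int_Q\chi$ in probability for each cube $Q$.

Passing to a subsequence, we can fix an outcome for which $\one_{G_n}\to\chi$ weakly $*$, $\mu_i^n\rightharpoonup\mu_i$ for all $i$, and the error tends to zero. Along a further subsequence $\Phi^n\to\Phi$ uniformly. By \eqref{inv} and $\gamma_1^n\rightharpoonup\gamma_1$, we have $\Phi(T_1(x))=x$ for $\mu_1$-almost every $x\in T_1^{-1}(Z^\circ)$.

Let $A_n$ be the set of points of $Z$ within $2\delta$ of $\spt\nu^n\cap Z^\circ$ in the maximum norm. Then $\Phi^n(A_n)\cap G_n=\emptyset$. Convergence in total variation gives $\int_{Z\setminus A_n}g\to0$, and hence $|\{g>0\}\setminus A_n|\to0$.

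Choose a Lebesgue point $x_0$ of $f_1$ such that $z_0=T_1(x_0)\in Z^\circ$ is a density point of $\{g>0\}$, $\Phi(z_0)=x_0$, and $\Phi$ is differentiable at $z_0$ with $D\Phi(z_0)DT_1(x_0)=\mathrm{Id}$. This holds for $\mu_1$-almost every point of $T_1^{-1}(Z^\circ)$. By Brouwer's theorem there is $a>0$ such that $\Phi^n(\overline B(z_0,r))\supset B(x_0,ar)$ for small $r$ and large $n$. Therefore
\[
\int_{B(x_0,ar)}\chi=\lim_n|G_n\cap B(x_0,ar)|\le C_0^d\limsup_n|B(z_0,r)\setminus A_n|=o(r^d).
\]
This contradicts $\chi(x_0)>0$.
\end{proof}

\subsection{Grids of comparable mesh}

Vertex solutions are sparse, a fact used for discrete barycenters in \cite{ABM}. We show that an almost constant density is incompatible with this sparsity, unless the masses of the cells are commensurable.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
The ratio $g/(f_i\circ\Phi_i)$ is positive and finite $\nu$-almost everywhere on $Z^\circ$, and its law has at most countably many atoms. So, for $\varrho$ outside a countable set, it belongs to $\varrho^d\mathbb Q$ only on a $\nu$-null set, for every $i$. Fix such a $\varrho$. We can then choose a Lebesgue point $z_0\in Z^\circ$ of $g$ such that each $x_i=\Phi_i(z_0)$ is a Lebesgue point of $f_i$, $(x_i,z_0)\in\spt\gamma_i$, and
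\[
\alpha:=g(z_0)>0,\qquad\alpha_i:=\varrho^df_i(x_i)>0,\qquad\alpha/\alpha_i\notin\mathbb Q .
\]
Hence there is $\tau>0$ such that
\begin{equation}\label{irr}
|b\alpha-a\alpha_i|\ge2\tau(a+b)\qquad\text{for all $i$ and all integers }a\ge0,\ 1\le b\le2I .
\end{equation}

Suppose that $\|\nu^n-[\nu]_h\|\to0$ along a subsequence, and let $B$ be the open ball $B(z_0,r)$. Below, $o(r^d)$ refers to the limit $n\to\infty$ followed by $r\to0$. Call a good $z\in Z_h$ \emph{normal} if $z\in B$ and $|\nu^n(z)-\alpha h^d|\le\tau h^d$. Call a type $x$ of population $i$ \emph{normal} if $\gamma_i^n$ links it to a normal good and $|\mu_i^n(x)-\alpha_ih^d|\le\tau h^d$. Let $\Gamma_i$ be the bipartite graph on the normal goods and types whose edges are the pairs charged by $\gamma_i^n$.

By the choice of $z_0$ and the assumed convergence,
\[
\sum_{z\in B\cap Z_h}|\nu^n(z)-\alpha h^d|=o(r^d).
\]
So the number $n_0$ of normal goods satisfies $n_0h^d=|B|+o(r^d)$, and the other goods in $B$ have mass $o(r^d)$. By \eqref{inv}, the types linked to $B$ lie in $B(x_i,Cr)$ for large $n$. As $x_i$ is a Lebesgue point, those which violate the condition on $\mu_i^n(x)$ also have mass $o(r^d)$. Finally, by \eqref{conc}, the types linked to $B$ approach the compact set $Y_B:=\{x\in X_i:\min_{\overline B}R_i(x,\cdot)=0\}$. The mass which they send outside $B$ has upper limit at most $\gamma_i(Y_B\times(Z\setminus B))=\nu(\partial B)=0$. Altogether, the pairs with exactly one end in $\Gamma_i$ carry $\gamma_i^n$-mass $o(r^d)$.

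Every connected component of $\Gamma_i$ contains a good. If it contains $b\le2I$ goods and $a$ types, then by \eqref{irr} the masses of its two sides differ by at least $\tau h^d$. This difference is carried by pairs with exactly one end in $\Gamma_i$, so there are only $o(r^d)h^{-d}$ such components. The other components number at most $n_0/(2I)$. For small $r$ and large $n$, the graphs $\Gamma_1,\dots,\Gamma_I$ thus have fewer than $n_0$ components in total.

There is therefore a nonzero function $\zeta$ on the normal goods whose sum over each of these components is zero. On each component of $\Gamma_i$, a spanning tree provides signed edge weights $\beta_i$ whose sum is $0$ at each type and $\zeta(z)$ at each good $z$. For small $t>0$, both families $(\gamma_i^n\pm t\beta_i)_i$ are feasible for \eqref{LP}. This contradicts the assumption that $(\gamma_i^n)_i$ is a vertex.
\end{proof}

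\begin{thebibliography}{BCCNP15}

\bibitem[ABM16]{ABM} E. Anderes, S. Borgwardt and J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.}, 84:389--409, 2016.

\bibitem[AC11]{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43:904--924, 2011.

\bibitem[BCCNP15]{BCCNP} J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 37:A1111--A1138, 2015.

\bibitem[BCP19]{BCP} J. Bigot, E. Cazelles and N. Papadakis. Penalization of barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 51:2261--2285, 2019.

\bibitem[BP26]{BP} C. Brizzi and L. Portinale. On the $q$-integrability of $p$-Wasserstein barycenters. arXiv:2602.18293, 2026.

\bibitem[CD14]{CD} M. Cuturi and A. Doucet. Fast computation of Wasserstein barycenters. In \emph{Proceedings of ICML}, pages 685--693, 2014.

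\bibitem[CDM24]{CDM} G. Carlier, A. Delalande and Q. M\'erigot. Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields}, 188:1257--1286, 2024.

\bibitem[CE10]{CE} G. Carlier and I. Ekeland. Matching for teams. \emph{Econom. Theory}, 42:397--418, 2010.

\bibitem[CEK21]{CEK} G. Carlier, K. Eichinger and A. Kroshnin. Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT. \emph{SIAM J. Math. Anal.}, 53:5880--5914, 2021.

\bibitem[Chi23]{Chi} L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844, 2023.

\bibitem[COO14]{COO} G. Carlier, A. Oberman and E. Oudet. Numerical methods for matching for teams and Wasserstein barycenters. arXiv:1411.3602, 2014.

\bibitem[CPT23]{CPT}G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations}, 62, 2023.

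\bibitem[Dev83]{Dev} L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.}, 11:896--904, 1983.

\bibitem[DPF13]{DPF} G. De Philippis and A. Figalli. Second order stability for the Monge--Amp\`ere equation and strong Sobolev convergence of optimal transport maps. \emph{Anal. PDE}, 6:993--1000, 2013.

\bibitem[EG92]{EG} L. C. Evans and R. F. Gariepy. \emph{Measure theory and fine properties of functions}. CRC Press, 1992.

\bibitem[LL17]{LL} T. Le Gouic and J.-M. Loubes. Existence and consistency of Wasserstein barycenters. \emph{Probab. Theory Related Fields}, 168:901--917, 2017.

\bibitem[NX23]{NX} A. Neufeld and Q. Xiang. Feasible approximation of matching equilibria for large-scale matching for teams problems. arXiv:2308.03550, 2023.

\bibitem[Pas12]{Pass} B. Pass. Multi-marginal optimal transport and multi-agent matching problems: uniqueness and structure of solutions. arXiv:1210.7372, 2012.

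\bibitem[SW16]{SW} F. Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. \emph{Appl. Math. Lett.}, 58:152--158, 2016.

\bibitem[Tar79]{Tar} L. Tartar. Compensated compactness and applications to partial differential equations. In \emph{Nonlinear analysis and mechanics: Heriot--Watt Symposium, Vol.~IV}, pages 136--212. Pitman, 1979.

\bibitem[Vil09]{Vil} C. Villani. \emph{Optimal transport: old and new}. Springer, 2009.

\bibitem[ZN26]{ZN} Q. Zhao and Z. Nie. Total variation regularized barycenters in Wasserstein space. arXiv:2611.10639, 2026.

\end{thebibliography}
\end{document}
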